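# Optimal use of neighbouring counts for estimating count data distributions

Claude

*Autonomous unpublished manuscript*

**Abstract** A discrete kernel estimates the probability of a point from the counts observed in a window around it. We consider all rules of this kind, linear or not, and ask how closely an estimator can approach the rule that is best for the unknown distribution. The loss is the Kullback–Leibler divergence, and the distribution is arbitrary on a known finite range of any size. For all sufficiently large sample sizes $n$ and all symmetric windows of $m\ge3$ consecutive points, we show that the minimax regret is $n^{-2/(m+2)}+\log_+(m/\log n)$, up to absolute constants. The best rule can therefore be matched asymptotically, uniformly over distributions, if and only if $m=o(\log n)$. The upper bound holds for windows of any shape with at least three points, and we also bound the cost of choosing the window from the data. The estimators are not designed to be computationally efficient.

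**Keywords** Discrete kernel · Compound decision · Good–Turing estimation · Minimax regret

**Mathematics Subject Classification (2010)** 62G07 · 62C20 · 62C25

## 1 Introduction

The frequency estimator of a probability mass function (pmf) $f$ uses only the count at $x$ to estimate $f(x)$. Discrete kernel estimators also use the counts at nearby points (Aitchison and Aitken, 1976; Wang and van Ryzin, 1981; Kokonendji and Senga Kiessé, 2011). Senga Kiessé and Durrieu (2020) asked which kernel on $\{x,x\pm1,\dots,x\pm k\}$ is optimal. They minimised an approximation of the mean integrated squared error (MISE) and obtained a discrete version of the Epanechnikov kernel. Kernels can also be selected from the data, with oracle inequalities over families of linear estimators (Dalelane, 2005; Lerasle et al., 2015). However, the best use of the counts in a window depends on $f$ and is generally not linear.

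Non-linear rules are well understood when the neighbours are ignored, following Good (1953) and Robbins (1956). Orlitsky and Suresh (2015) studied the excess Kullback–Leibler risk, or regret, over oracles that know $f$ but disregard the labels of the points. They proved an upper bound $n^{-1/2}$ and a lower bound $n^{-2/3}$, up to logarithms. Han et al. (2025) attained $n^{-2/3}$, again up to logarithms, against the permutation-invariant oracle. These benchmarks cannot exploit the order of the integers, which is the purpose of a kernel.

Competing with rules that see several consecutive observations is known as the extended compound decision problem (Gilliland and Hannan, 1969). For finite alphabets, Weissman et al. (2005) matched the best sliding-window denoiser. For independent Poisson vectors of fixed dimension, Jana et al. (2023) bounded the squared error regret under bounded or light-tailed priors. For a general pmf, the windows overlap and the expected counts range from $0$ to $n$. To our knowledge, the regret in this setting has not been determined.

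We determine its order for every symmetric window of at least three points, with no smoothness assumption and no logarithmic gap. The constants depend neither on the window nor on the size of the support.

## 2 Local rules

Let $X_1,\dots,X_n$ be independent observations from a pmf $f$ on $\mathcal S=\{1,\dots,N\}$, extended by zero to $\mathbb Z$. The points of $\mathcal S$ are called cells, and $Y_x$ is the number of observations equal to $x$. A *window* is a finite set $A\subset\mathbb Z$ containing $0$. We write $m=|A|$ and
$$W_x=(Y_{x+a})_{a\in A}\in\mathbb N^A .$$
For $w\in\mathbb N^A$, $w_0$ is the central count and $|w|$ is the total count. The symmetric windows are $A_k=\{-k,\dots,k\}$.

A *local rule* is any function $g:\mathbb N^A\to[0,\infty)$. It estimates $f(x)$ by $g(W_x)$.

### 2.1 Examples

*Example 1* A kernel $K$ on $A$ gives the rule $g(w)=n^{-1}\sum_aK(a)w_a$. For $k=1$, the kernel of Senga Kiessé and Durrieu (2020) is
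$$g(w)=\frac1n\Big\{\Big(1-\frac{2h}3\Big)w_0+\frac h3(w_{-1}+w_1)\Big\}.$$
Mixing a kernel estimator with the uniform pmf, so that no estimate vanishes, also gives a local rule.

*Example 2* The bandwidth $h$ may be any function of $w$. Running medians and rules that smooth only when neighbouring counts are similar are local rules as well.

*Example 3* The frequency estimator and the add-constant estimators depend only on $w_0$. They are local rules for every window.

### 2.2 Kullback–Leibler risk

Put $\ell(u,v)=u\log(u/v)-u+v$, with $\ell(0,v)=v$. This function is homogeneous of degree one and convex in $v$, and $\ell(u,v)\ge(\sqrt u-\sqrt v)^2$. For $B\subseteq\mathcal S$ and $q\ge0$, let
$$D_B(f,q)=\sum_{x\in B}\ell(f(x),q(x)),\qquad D=D_{\mathcal S}.$$
When $q$ is a pmf, $D$ is the Kullback–Leibler divergence. If $f_B$ and $q_B$ denote the normalised restrictions to $B$, then
$$D_B(f,q)=f(B)\,D_B(f_B,q_B)+\ell(f(B),q(B)).\tag{1}$$
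In particular, normalising an estimate never increases $D$.

Our benchmark is
$$R^*_{n,A}(f)=\inf_g\ \mathbb E\sum_{x\in\mathcal S}\ell(f(x),g(W_x)).$$
The rule may depend on $f$ and $n$. It is evaluated as it stands, without division by its random total.

**Proposition 1** *The infimum is attained by*
$$g^*(w)=\frac{\sum_{x\in\mathcal S}f(x)\Pr(W_x=w)}{\sum_{x\in\mathcal S}\Pr(W_x=w)},$$
*with $g^*(w)=0$ when the denominator vanishes.*

*Proof.* This is the usual compound decision argument. For each $w$, the function $v\mapsto\sum_x\Pr(W_x=w)\ell(f(x),v)$ is smallest at the weighted mean of the $f(x)$. ■

We write $q^*(x)=g^*(W_x)$.

## 3 Minimax regret against the optimal local rule

Define
$$\rho_n(A)=\sup_N\ \inf_{\hat f}\ \sup_f\ \big\{\mathbb E D(f,\hat f)-R^*_{n,A}(f)\big\},$$
where $\hat f$ ranges over all pmf-valued estimators. With $\log_+=\max(\log,0)$, put
$$r_n(m)=n^{-2/(m+2)}+\log_+\frac m{\log n}.$$

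**Theorem 1** *There are absolute constants $c,C,n_0>0$ such that the following holds for all $n\ge n_0$.*

*(i) For every window $A$ with $m\ge3$ points and every $N$, there is a pmf-valued estimator $\hat f$ such that, for every pmf $f$ on $\mathcal S$,*
$$\mathbb E D(f,\hat f)\le R^*_{n,A}(f)+Cr_n(m).$$

*(ii) For every $k\ge1$,*
$$c\,r_n(2k+1)\le\rho_n(A_k)\le C\,r_n(2k+1).$$

The proof is given in Appendices A.1 to A.4. For the three-point window, the minimax regret has exact order $n^{-2/5}$. The form of $r_n$ also gives the following criterion.

**Corollary 1** *For any sequence $k_n\ge1$, $\rho_n(A_{k_n})\to0$ if and only if $k_n=o(\log n)$.*

*Remark 1* The exponent can be understood as follows. There are at most about $n/\Lambda$ cells with counts of order $\Lambda$. Such counts fluctuate by $\sqrt\Lambda$, so about $\Lambda^{m/2}$ windows can be told apart. Once $\Lambda^{m/2}$ exceeds $n/\Lambda$, a rule that knows $f$ can recognise each cell from its window, whereas an estimator loses about $1/n$ per cell. This happens at $\Lambda=n^{2/(m+2)}$.

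*Remark 2* The worst-case regret in MISE is less informative. In the first construction of Appendix A.4, all probabilities have order $\Lambda/n$. Multiplying the losses there by this factor gives a MISE regret of order $1/n$, which the frequency estimator already attains.

The size and shape of the window need not be fixed in advance.

**Theorem 2** *There are absolute constants $C,n_0$ such that, for $n\ge n_0$ and every $N$, a single pmf-valued estimator satisfies*
$$\mathbb E D(f,\hat f)\le R^*_{n,A}(f)+Cr_n(m)+\frac{Cm\log^3(nN)}{\sqrt n}$$
*for every pmf $f$ on $\mathcal S$ and every window $A\subset(-N,N)$ with $m\ge3$ points.*

The proof is in Appendix A.5. The last term is $o(r_n(m))$ when $m\le\log n$ and $\log N\le n^{1/40}$.

## 4 Non-parametric estimator

The estimator computes the windows from most of the sample and uses the remaining observations to learn a rule. Validation of a Poisson compound decision rule on a small part of the counts goes back to Brown et al. (2013). Here the number of observations held out depends on the size of the counts.

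### 4.1 Aggregation on a set of cells

We use the progressive mixture of Barron (1987) and Yang (2000). Given positive pmfs $P_i$ with prior weights $\pi_i$, and $t$ observations from a pmf $P$, let $\bar P$ be the average of the Bayes predictive pmfs after $0,1,\dots,t$ observations. Convexity and the chain rule bound $(t+1)\mathbb ED(P,\bar P)$ by the divergence of $P^{\otimes(t+1)}$ from $\sum_i\pi_iP_i^{\otimes(t+1)}$. Hence
$$\mathbb ED(P,\bar P)\le\min_i\Big\{D(P,P_i)+\frac{\log(1/\pi_i)}{t+1}\Big\}.\tag{2}$$

Now let $q_1,\dots,q_K$ be positive functions on $B\subseteq\mathcal S$, and suppose that $n_B$ out of $\nu$ fresh observations fall in $B$. Let $\bar P$ be the progressive mixture of the normalised $q_i$, with equal weights, based on these $n_B$ observations. The *aggregate* on $B$ is
$$\hat q=\frac{n_B+1}{\nu+1}\,\bar P .$$

**Lemma 1** *The aggregate satisfies $\mathbb E\,\ell(f(B),\hat q(B))\le1/(\nu+1)$ and*
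$$\mathbb ED_B(f,\hat q)\le\min_iD_B(f,q_i)+\frac{1+\log K}{\nu+1}.$$

*Proof.* Since $n_B$ is binomial, $\mathbb E[f(B)/(n_B+1)]\le1/(\nu+1)$. By Jensen's inequality, the logarithmic term of $\ell(f(B),\hat q(B))$ has non-positive mean. The other terms have mean at most $1/(\nu+1)$. For the second claim, apply (2) given $n_B$, and use (1) for $\hat q$ and for $q_i$. ■

### 4.2 Construction

When the last $\nu$ observations are held out, we write $n'=n-\nu$, and $W'_x$ denotes the window computed from the first $n'$ observations.

*Empty windows.* Let $Z'=\{x:W'_x=0\}$ and $Z=\{x:W_x=0\}\subseteq Z'$. If $n_{Z'}$ held-out observations fall in $Z'$, set
$$\hat q(x)=\frac{n_{Z'}+1}{(\nu+1)|Z|}\quad(x\in Z),\qquad \hat q(x)=\frac1{mn}\quad(x\in Z'\setminus Z).\tag{3}$$

*Classes of cells.* Suppose that $3\le m\le c_0\log n$, where $c_0$ is a small absolute constant. Longer windows are handled by a simpler estimator in Appendix A.3. Let $s_x$ count the first $\lfloor n/2\rfloor$ observations that fall in $x+A$, and put
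$$B_0=\{x:s_x<2\},\qquad B_j=\{x:2^j\le s_x<2^{j+1}\}\quad(j\ge1).$$
With the absolute constant $C_1\ge1$ of Lemma 6 below, define
$$M_j=\frac{mn}{2^j},\qquad H_j=\big(C_1\max\{1,2^j/m\}\big)^{m/2},\qquad \varepsilon_j=\Big(\frac{H_j}{M_j}\Big)^{1/2},\qquad \Lambda=\frac{n^{2/(m+2)}}{e^4C_1}.\tag{4}$$
We choose $c_0$ so that $\Lambda\ge1$, and define $J$ by $2^J\le m\Lambda<2^{J+1}$. The estimator has four steps.

1. For $0\le j\le J$, hold out the last $\nu_j=\lceil\varepsilon_jn\rceil$ observations. On $B'_j=\{x\in B_j:W'_x\ne0\}$, aggregate the functions $x\mapsto g(W'_x)/n'$, where $g$ runs over the finite family of Lemma 6.
2. On $B_0\setminus B'_0$, use (3) with $\nu=\nu_0$.
3. For each cell with $s_x\ge2^{J+1}$, use the aggregate on $\{x\}$, with one candidate and the last $\lceil n/2\rceil$ observations.
4. Normalise the resulting function $\hat q$ to obtain $\hat f$.

### 4.3 Comparison with rules that ignore the neighbours

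Consider data heaped on the even numbers. Let $N$ be even, $n=2N$, and let $nf(x)$ equal $1$ on odd cells and $3$ on even cells. A rule based on $w_0$ alone gives the same value to all empty cells. A cell of either kind is empty with probability bounded away from zero, so $R^*_{n,\{0\}}(f)$ is bounded away from zero.

On $A_k$, add one to the total count at the $K\ge k$ even offsets and divide by $nK$. The computation in Lemma 1 bounds the risk by $1/(nK)$ at each interior cell. Each of the at most $2k$ boundary cells contributes $O(n^{-1}\log(3K))$. Taking $k=\lfloor\sqrt{\log n}\rfloor$ in Theorem 1 gives $\mathbb ED(f,\hat f)\to0$. Thus $\hat f$ is consistent with two observations per cell, without being told about the heaping.

## 5 Concluding comments

For symmetric windows of at least three points, Theorem 1 gives the order of the cost of not knowing the optimal local rule. The upper bound also covers asymmetric windows and windows with gaps, for which we have not proved a matching lower bound. Windows of one or two points are not covered, because holding out observations is then too costly for our argument. The constants are large, and the families of rules can have exponential size. Attaining the same regret in polynomial time is a natural next question.

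## A Appendices: Proofs

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $n\ge n_0$. We write
$$p_x=\sum_{a\in A}f(x+a),\qquad\mu_x=np_x,\qquad\text{so that}\qquad\sum_{x\in\mathcal S}p_x\le m .$$

### A.1 Preliminary lemmas

The first lemma replaces missing observations by copies of existing ones. This is the idea of sample amplification (Axelrod et al., 2020), applied here to one window at a time.

**Lemma 2** *Let $V$ be the window at $x$ of a sample of size $r\ge1$. Enlarge the sample $\nu$ times, each time adding a copy of a uniformly chosen current member, and let $\tilde V$ be the resulting window. The transition from $V$ to $\tilde V$ depends on neither $x$ nor $f$. The total variation distance between the law of $\tilde V$ and that of the window of a true sample of size $r+\nu$ is at most*
$$\min\{\nu\sqrt m/r,\ 2\nu p_x\}.$$

*Proof.* Merge all points outside the window into one category, and discard the categories of probability zero. At most $m+1$ categories remain, with probabilities $\alpha_i$. The transition depends only on their counts.

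Apply one step to a true sample of size $t$. At a count vector $y$, the likelihood ratio with respect to a true sample of size $t+1$ is
$$\sum_i\frac{y_i(y_i-1)}{t(t+1)\alpha_i}.$$
This is the U-statistic with kernel $\mathbf 1_{i=i'}/\alpha_i$. The kernel has conditional mean one given either argument, and variance at most $m$. The ratio therefore has variance at most $2m/\{t(t+1)\}$, and one step costs at most $\sqrt m/t$ in total variation. Markov transitions contract this distance, so summing over the steps gives the first bound.

Every added observation, true or copied, has law $f$. The window changes only if one of them falls in it, which gives the second bound. ■

For $L\ge2$ and $y\in\mathbb N$, define the interval
$$I_L(y)=\{v\ge e^{-L}:|\sqrt v-\sqrt y|\le L\}.$$
Let $\mathcal R_L$ be the set of rules with $g(w)\in I_L(w_0)$ for all $w$. These rules are on the scale of counts.

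**Lemma 3** *Let $W$ be the window of a sample, or a vector of independent Poisson variables, with $\mathbb EW_0=\lambda$ and $\mathbb E|W|\le\mu$. Put $\Delta=|\sqrt{W_0}-\sqrt\lambda|$ and $\Psi=\sup_{v\in I_L(W_0)}\ell(\lambda,v)$.*

*(a) $\Psi\le C(\Delta+L)^3$ for every value of $W_0$, and $\Pr(\Delta>t)\le2e^{-t^2}$.*

*(b) If $\Delta\le L$ and $[v]$ is the point of $I_L(W_0)$ nearest to $v\ge0$, then $\ell(\lambda,[v])\le\ell(\lambda,v)+e^{-L}$.*

*(c) $\mathbb E[\Psi\mathbf 1_{\Delta>L}]\le Ce^{-L}$, and $\mathbb E[\Psi\mathbf 1_{\Delta>L,\,|W|\ge\tau}]\le Ce^{-L}\mu/\tau$ for every integer $\tau\ge1$.*

*Proof.* (a) We have $\ell(\lambda,v)\le C(\sqrt\lambda-\sqrt v)^2\{1+\log_+(\lambda/v)\}$, as is seen by letting $\lambda/v$ tend to $0$, $1$ and $\infty$. On $I_L(W_0)$,
$$|\sqrt\lambda-\sqrt v|\le\Delta+L\qquad\text{and}\qquad\sqrt{\lambda/v}\le1+(\Delta+L)e^{L/2}.$$
This proves the first claim. The Chernoff bound for either tail of $W_0$ at $y$ is $e^{-\ell(y,\lambda)}\le e^{-(\sqrt y-\sqrt\lambda)^2}$, which proves the second.

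(b) If $\lambda\ge e^{-L}$, then $\lambda\in I_L(W_0)$. So $[v]$ lies between $v$ and $\lambda$, and the loss does not increase. If $\lambda<e^{-L}$, the left endpoint of $I_L(W_0)$ is $e^{-L}$. Then either $\lambda<[v]\le v$, or $[v]=e^{-L}$ and $\ell(\lambda,[v])\le e^{-L}$.

(c) By (a), $\mathbb E[\Psi^2\mathbf 1_{\Delta>L}]\le Ce^{-2L}$. By the Cauchy–Schwarz inequality, it remains to show that $\Pr(\Delta>L,|W|\ge\tau)\le2\mu^2/\tau^2$. The second factorial moment gives
$$\Pr(|W|\ge\tau)\le2\mu^2/\tau^2\qquad(\tau\ge2).\tag{5}$$
For $\tau=1$ we may assume $\mu<1$. Then $\Delta>L$ forces $W_0\ge2$, and (5) applies again. ■

The next lemma shows that little is lost by computing the windows from $n'$ observations.

**Lemma 4** *Let $1\le\nu\le n/10$ and $L\ge2$. Let $B=\{x:s_x\in T\}$ for a non-empty set $T\subseteq\mathbb N$, and put $\tau=\max\{1,\min T\}$. For every $f$ there is $g\in\mathcal R_L$ such that*
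$$\mathbb E\sum_{x\in B\setminus Z'}\ell\Big(f(x),\frac{g(W'_x)}{n'}\Big)\le\mathbb ED_{B\setminus Z}(f,q^*)+\frac{Cm^2}\tau\Big(e^{-L}+\frac{L^3\nu}n\Big).$$

*Proof.* Fix $x$, and put $\lambda=n'f(x)$ and $\omega=\mu_x/\tau$. Write $W'_x=U+V$, where $U$ comes from the first $\lfloor n/2\rfloor$ observations and $V$ from the next $r\ge2n/5$. Enlarge the second part by Lemma 2. Independently of $U$, couple $\tilde V$ maximally with a true window $V^\circ$ of a sample of size $r+\nu$. Then $(U,U+V^\circ)$ has the law of $(U,W_x)$.

Let $\Gamma$ be the point of $I_L(W'_{x,0})$ nearest to $n'g^*(U+\tilde V)$, and let $G=\{x\in B\setminus Z'\}$. On $G$ we have $|W'_x|\ge\tau$, so $\Pr(G)\le\omega$. We apply Lemma 3 to $W'_x$ and split $G$ into three events.

- If $\Delta\le L$ and $\tilde V=V^\circ$, then $U+V^\circ\ne0$ and $\ell(\lambda,\Gamma)\le n'\ell(f(x),g^*(U+V^\circ))+e^{-L}$.
- If $\Delta\le L$ and $\tilde V\ne V^\circ$, the loss is at most $CL^3$. This event has probability at most $3\sqrt m\,\omega\nu/n$. For $\tau\ge2$, this follows from the independence of $U$ and the first bound of Lemma 2. For $\tau=1$, it follows from the second bound.
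- The event $\Delta>L$ contributes at most $Ce^{-L}\omega$.

Sum over $x$, use $\sum_x\mu_x\le mn$, and divide by $n'$. This gives the stated inequality with $\Gamma$ in place of $g(W'_x)$.

Given $W'_x=w$, the vector $U$ is multivariate hypergeometric. The conditional law of $(U,\Gamma)$ is therefore the same for all $x$. Put $g(w)=\mathbb E[\Gamma\mid W'_x=w,\,|U|\in T]$, and choose any point of $I_L(w_0)$ where this is undefined. Then $g\in\mathcal R_L$, and Jensen's inequality completes the proof. ■

**Lemma 5** *For $1\le\nu\le n/10$ and $m\ge3$, the estimate (3) satisfies*
$$\mathbb ED_{Z'}(f,\hat q)\le\mathbb ED_Z(f,q^*)+C\Big(\frac1\nu+\frac\nu n\log m\Big).$$

*Proof.* We have
$$\Pr(x\in Z'\setminus Z)\le\nu p_xe^{-\mu_x/2},\qquad\ell\Big(f(x),\frac1{mn}\Big)\le\frac1{mn}+f(x)\log_+(m\mu_x).$$
Hence the expected loss on $Z'\setminus Z$ is at most $C(\nu/n)\log m$. Writing $F=f(Z)$ and $F'=f(Z')$, we also get $\mathbb E(F'-F)\le\nu/n$.

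Put $Q=(n_{Z'}+1)/(\nu+1)$. Both $\hat q$ and $q^*$ are constant on $Z$, so (1) gives $D_Z(f,\hat q)\le D_Z(f,q^*)+\ell(F,Q)$. If $F'>0$, then
$$\ell(F,Q)=\ell(F',Q)+\ell(F,F')+(F'-F)\log(Q/F')\le3\ell(F',Q)+2(F'-F).$$
Here we used $\ell(F,F')\le F'-F$ and $\log t\le1+2(t-1-\log t)$. The final bound is trivial if $F'=0$. Lemma 1 gives $\mathbb E\,\ell(F',Q)\le1/(\nu+1)$. ■

### A.2 A finite family of rules

Fix $j\ge0$ and $\varepsilon$ with $\max\{1/n,1/M_j\}\le\varepsilon\le e^{-3}$. Put $L=\log(1/\varepsilon)$ and $\nu=\lceil\varepsilon n\rceil$, so that $\nu\le2\varepsilon n\le n/10$. Define
$$\Phi_f(g)=\mathbb E\sum_{x\in B'_j}\ell(n'f(x),g(W'_x)).$$
The next proof uses local polynomial approximation, in the spirit of entropy bounds for mixtures (Ghosal and van der Vaart, 2001). We apply it to the risk, viewed as a function of the rule.

**Lemma 6** *If the absolute constant $C_1$ in (4) is large enough, there is a finite set $\mathcal G\subset\mathcal R_L$, not depending on $f$, such that $1+\log|\mathcal G|\le H_j\varepsilon^{-1/10}$ and, for every $f$,*
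$$\min_{\mathcal G}\Phi_f\le\inf_{\mathcal R_L}\Phi_f+CmL^3\varepsilon M_j .$$

*Proof.* Let $\pi(w)$ be the conditional probability that $x\in B'_j$ given $W'_x=w$, with $\pi(w)=0$ for $|w|>n'$. It is computed from a hypergeometric law, depends on neither $x$ nor $f$, and vanishes for $|w|<2^j$. Thus $\Phi_f=\sum_x\Phi_x$, where
$$\Phi_x(g)=\mathbb E\big[\pi(W'_x)\,\ell(n'f(x),g(W'_x))\big].$$
Put $\omega_x=\mu_x/2^j$, so that $\sum_x\omega_x\le M_j$. Lemma 3 gives $0\le\Phi_x\le CL^3\omega_x$.

We construct a linear space $\mathcal L$ of bounded functions on $\mathcal R_L$, independent of $x$ and $f$, such that in the supremum norm
$$\operatorname{dist}(\Phi_x,\mathcal L)\le CL^3(\varepsilon\omega_x+p_x).\tag{6}$$
Put $\bar\mu=24(2^j+L)$ and $\lambda_a=n'f(x+a)$. There are three cases.

*Case 1: $\mu_x>\bar\mu$.* The binomial variable $s_x$ has mean at least $8(2^j+L)$, so $\Pr(s_x<2^{j+1})\le\varepsilon$ by Chernoff's bound. Since $\omega_x\ge1$, Lemma 3 gives $\Phi_x\le CL^3\varepsilon\omega_x$.

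*Case 2: $\omega_x<\varepsilon$.* By (5) and Lemma 3, the windows with $|w|\ge2$ contribute at most $CL^3\varepsilon\omega_x$. If $j\ge1$, there are no other terms. If $j=0$, there remain the unit vectors $e_a$, of total probability at most $\omega_x$. In that case $\lambda_0<\varepsilon$, so $|\ell(\lambda_0,g(e_a))-g(e_a)|\le C\varepsilon L$. Thus (6) holds once $\mathcal L$ contains the $m$ functions $g\mapsto g(e_a)$.

*Case 3: $\mu_x\le\bar\mu$ and $\omega_x\ge\varepsilon$.* Let $P_\lambda$ be the law of independent Poisson variables with means $\lambda_a$. The binomial law with parameters $(n',p_x)$ is within total variation distance $p_x$ of the Poisson law with the same mean (Barbour and Hall, 1984). The law of $W'_x$ and $P_\lambda$ agree conditionally on the total, so they are also within $p_x$ of each other. By Lemma 3, replacing one by the other changes $\Phi_x$ by at most $CL^3p_x+C\varepsilon\omega_x$.

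Put $b_a=\lfloor\sqrt{\lambda_a}\rfloor+1$ and $u_a=(\lambda_a-b_a^2)/b_a$, so that $|u_a|\le2$. Let $P^b$ be the product Poisson law with means $b_a^2$. The generating function of the Charlier polynomials gives
$$\frac{dP_\lambda}{dP^b}=\sum_{\kappa\in\mathbb N^A}\frac{u^\kappa}{\sqrt{\kappa!}}\,\chi_\kappa,$$
where the $\chi_\kappa$ are orthonormal polynomials in $L^2(P^b)$ of degree $|\kappa|$. Truncate at degree $d=\lceil12m+6L\rceil$. The squared norm of the remainder is at most
$$\sum_{i>d}\frac{(4m)^i}{i!}\le2^{-d}e^{8m}\le\varepsilon^4 .$$
Since $|b_0-\sqrt{\lambda_0}|\le1$, Lemma 3(a) bounds the $L^2(P^b)$ norm of $\ell(\lambda_0,g(W))$ by $CL^3$, uniformly over $\mathcal R_L$. The truncation therefore costs at most $CL^3\varepsilon^2\le CL^3\varepsilon\omega_x$.

Now $\ell(\lambda_0,v)$ is a linear combination of $1$, $v$ and $\log v$. So (6) holds once $\mathcal L$ contains the constants and the functions
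$$g\mapsto\mathbb E^b[\chi_\kappa\,\pi\,g],\qquad g\mapsto\mathbb E^b[\chi_\kappa\,\pi\log g],$$
for all $|\kappa|\le d$ and all $b$ with $\sum_a(b_a-1)^2\le\bar\mu$.

*Dimension.* Let $\mathcal L$ be the span of the functions listed in Cases 2 and 3. With $t=m/\bar\mu$, the number of vectors $b$ is at most
$$e^{t\bar\mu}\Big(\sum_{i\ge0}e^{-ti^2}\Big)^m\le e^m\big(1+\sqrt{\bar\mu/m}\big)^m .$$
The number of indices $\kappa$ is $\binom{m+d}m\le\{e(1+d/m)\}^m$. Since $(1+L/m)^{3m/2}\le C^me^{L/20}$,
$$\dim\mathcal L\le\big(C\max\{1,2^j/m\}\big)^{m/2}\varepsilon^{-1/20}.$$

*Covering.* Sum (6) over $x$ and use $\varepsilon M_j\ge1$. Every $\Phi_f$ lies within $\eta=CmL^3\varepsilon M_j$ of the ball of $\mathcal L$ with radius $CL^3M_j+\eta$. By the volume bound, this ball has an $\eta$-net with at most $(C/\varepsilon)^{\dim\mathcal L}$ elements. For each element, choose a rule in $\mathcal R_L$ that minimises it to within $\eta$, and let $\mathcal G$ collect these rules. Then
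$$\min_{\mathcal G}\Phi_f\le\inf_{\mathcal R_L}\Phi_f+5\eta,\qquad1+\log|\mathcal G|\le CL\dim\mathcal L .$$
Since $L\le C\varepsilon^{-1/20}$, the lemma follows, with $C_1$ independent of $\varepsilon$. ■

### A.3 Proof of the upper bound in Theorem 1

By (1), it suffices to bound $\mathbb ED(f,\hat q)$.

*Windows with $3\le m\le c_0\log n$.* Put $\zeta=C_1^{m/2}\Lambda^{m/2+1}/n$. By (4), $\zeta\le e^{-2m}$. For $j\le J$ we have $1/M_j\le\varepsilon_j^2\le\zeta$ and $M_j\le n^2$, so Lemma 6 applies with $\varepsilon=\varepsilon_j$.

Apply Lemma 1 conditionally on the first $n-\nu_j$ observations, then Lemma 6, and then Lemma 4 with $\tau=2^j$. Using $L^3\le C\varepsilon_j^{-1/10}$, we obtain
$$\mathbb ED_{B'_j}(f,\hat q)-\mathbb ED_{B_j\setminus Z}(f,q^*)\le\frac Cn\big(mM_j\varepsilon_j^{9/10}+H_j\varepsilon_j^{-11/10}\big)\le\frac{Cm}nM_j^{11/20}H_j^{9/20}.\tag{7}$$
The error term of Lemma 5 is bounded by the right-hand side of (7) for $j=0$.

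At most $n/(2\Lambda)$ cells have $s_x\ge2^{J+1}$. By Lemma 1, each has conditional expected loss at most $2/n$. The sets $Z$ and $B_j\setminus Z$ are disjoint, so their contributions to the risk of $q^*$ sum to at most $R^*_{n,A}(f)$. Hence
$$\mathbb ED(f,\hat q)-R^*_{n,A}(f)\le\frac1\Lambda+\frac{Cm}n\sum_{j=0}^JM_j^{11/20}H_j^{9/20}.$$

For $2^j<m$, the terms of the sum decrease geometrically from $(mn)^{11/20}C_1^{9m/40}$. For $2^j\ge m$, they equal $n^{11/20}C_1^{9m/40}(2^j/m)^\gamma$, where
$$\gamma=\frac{9m}{40}-\frac{11}{20}\ge\frac18 .$$
This is the step that requires $m\ge3$. The last term of the regret bound is thus at most
$$\frac{Cm^2}n\,n^{11/20}C_1^{9m/40}\Lambda^\gamma=\frac{Cm^2\zeta^{9/20}}\Lambda\le\frac C\Lambda .$$
The regret is therefore at most $Cn^{-2/(m+2)}$.

*Windows with $m>c_0\log n$.* Here $r_n(m)\ge c\{1+\log_+(m/\log n)\}$. Hold out $\nu=\lfloor n^{3/4}\rfloor$ observations. If $m>\log^2n$, put $t=0$. Otherwise, let $t$ be the largest integer with $\binom{m+t}t\le\sqrt n$. Put $\beta=\min\{1,(t+1)/m\}$. The cells are divided into three groups.

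On $Z'$, use (3). The error term of Lemma 5 is at most $Cr_n(m)$.

For each $w$ with $1\le|w|\le t$, use the aggregate on $\{x:W'_x=w\}$ with one constant candidate. The aggregate does not depend on the value of that constant. By Lemma 1, these aggregates together match any positive rule based on $W'_x$, up to $\sqrt n/\nu\le1$. This group is present only if $m\le\log^2n$. Lemma 4, with $T=\mathbb N$ and $L=\log n$, then bounds its expected loss by $\mathbb ED_{\mathcal S\setminus Z}(f,q^*)+C$.

At most $mn/(t+1)$ cells have $|W'_x|>t$. On these, use $\hat q(x)=(Y_x+\beta)/n$. With $\lambda=nf(x)$,
$$\ell(\lambda,Y_x+\beta)\le\frac{\lambda^2}{Y_x+1}+\lambda\log\frac1\beta+Y_x+\beta .$$
Since $\mathbb E[\lambda/(Y_x+1)]\le1$, their total expected loss is at most $3+\log(1/\beta)$.

It remains to check that $\log(1/\beta)\le C+2\log_+(m/\log n)$. This is immediate if $m>\log^2n$ or $\beta=1$. Otherwise it follows from
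$$\tfrac12\log n<\log\binom{m+t+1}{t+1}\le m\beta\log\frac{2e}\beta\le Cm\sqrt\beta .\qquad■$$

### A.4 Proof of the lower bound in Theorem 1

Let $A=A_k$ and $m=2k+1$.

*Windows with $m\le\log n$.* We shall choose large absolute constants $t$, $\xi$, $C_2\ge25\xi^2$ and $n_0$, in this order. In this proof,
$$\Lambda=C_2n^{2/(m+2)},\qquad N=2\lfloor n/(8\Lambda)\rfloor .$$
Since $n/\Lambda\ge n^{3/5}/C_2$, we have $n/(5\Lambda)\le N\le n/(4\Lambda)$ for large $n$, and $m/N\to0$ uniformly.

We first construct a sequence whose windows are well separated. Draw $\theta_1,\dots,\theta_N$ independently and uniformly from $[\sqrt\Lambda,2\sqrt\Lambda]$. Call $x$ *interior* if $x+A\subseteq\mathcal S$, and then put $\theta^x=(\theta_{x+a})_{a\in A}$. Call an interior $x$ *isolated* if $\|\theta^y-\theta^x\|_2>\xi\sqrt m$ for every other interior $y$.

For interior $y>x$, the vector $\theta^y-\theta^x$ has density at most $\Lambda^{-m/2}$. Indeed, when its coordinates are revealed in increasing order of $a$, each involves a new independent variable $\theta_{y+a}$. A ball of radius $\xi\sqrt m$ has volume at most $(5\xi)^m$. An interior cell therefore fails to be isolated with probability at most
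$$N(5\xi)^m\Lambda^{-m/2}\le(5\xi)^mC_2^{-m/2-1}\le1/C_2 .$$
Fix a realisation in which all but at most $N/C_2+m$ cells are isolated. Multiply it by a factor in $[1,\sqrt5]$ so that $\sum_x\theta_x^2=n$. Isolated cells remain isolated.

For $\sigma\in\{-1,1\}^{N/2}$, define $f_\sigma(x)=\lambda_x/n$, where
$$\lambda_{2i-1}=\theta_{2i-1}^2+\sigma_i\sqrt\Lambda/4,\qquad\lambda_{2i}=\theta_{2i}^2-\sigma_i\sqrt\Lambda/4 .$$
Then $\lambda_x\in[\Lambda/2,21\Lambda]$ and $|\sqrt{\lambda_x}-\theta_x|\le1/4$.

We bound the risk of an estimator by Assouad's argument. Changing one sign changes $\sqrt{\lambda_x}$ in two cells, each by an amount between $1/21$ and $1/3$. The two sample laws have Hellinger affinity at least $\{1-1/(9n)\}^n\ge8/9$, and hence total variation distance at most $1/2$. The average of $\mathbb E\{f_\sigma(2i)^{1/2}-\hat f(2i)^{1/2}\}^2$ over $\sigma_i$ is thus at least $1/(8\cdot21^2n)$. Summing over $i$ gives, for every estimator,
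$$\max_\sigma\mathbb ED(f_\sigma,\hat f)\ge c_2N/n,\tag{8}$$
where $c_2$ does not depend on $t$, $\xi$ or $C_2$.

For a given $\sigma$, define a local rule as follows. If some interior $y$ satisfies $\|\sqrt w-\theta^y\|_2\le\xi\sqrt m/2$, take $v=\lambda_y$ for the first such $y$. Otherwise take $v=w_0$. Project $v$ onto $\{v:|\sqrt v-\sqrt{w_0}|\le t\}$, then onto $[\Lambda/2,21\Lambda]$, and output $v/n$.

With $\Delta_x=|\sqrt{Y_x}-\sqrt{\lambda_x}|$, the loss at $x$ is always at most $C(\Delta_x+t)^2/n$. It is zero if $x$ is isolated, $\Delta_x\le t$ and $\|\sqrt{W_x}-\theta^x\|_2\le\xi\sqrt m/2$. Since $\mathbb E\Delta_x^2\le1$ for every cell, $\mathbb E\|\sqrt{W_x}-\theta^x\|_2^2\le3m$ for interior $x$. Markov's inequality gives
$$R^*_{n,A}(f_\sigma)\le\frac{CN}n\Big\{\max_x\mathbb E[\Delta_x^2\mathbf 1_{\Delta_x>t}]+t^2\Big(\frac{12}{\xi^2}+\frac1{C_2}+\frac mN\Big)\Big\}.$$
By Lemma 3(a), the constants can be chosen to make this at most $c_2N/(2n)$. Together with (8), this proves $\rho_n(A_k)\ge cn^{-2/(m+2)}$.

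*Windows with $m>\log n$.* Enlarging the window decreases $R^*_{n,A}$, so $\rho_n(A_k)$ is non-decreasing in $k$. The first part therefore gives $\rho_n(A_k)\ge c$. Put
$$K=\lceil16\log n\rceil,\qquad b=\lfloor k/(K+1)\rfloor .$$
It suffices to prove that $\rho_n(A_k)\ge(\log b)/8$ whenever $b\ge4$.

Take $N=nb$ and divide $\mathcal S$ into $n$ blocks of length $b$. In each block $i$, choose an *active* cell $z_i$ uniformly and independently. Let $f$ be uniform on the active cells. The blocks in which the observations fall are independent of the $z_i$. The posterior mean of $f$ is uniform on each unobserved block, so the average risk of every estimator is at least
$$(1-1/n)^n\log b\ge\tfrac14\log b .\tag{9}$$

Call $y\in\mathcal S$ *compatible* with $w$ if $y+a$ is active whenever $w_a>0$. Consider the rule that outputs $f(y)$ if exactly one $y$ is compatible, and $1/N$ otherwise. The cell $x$ is always compatible with $W_x$. The loss at $x$ is therefore zero in the first case, and at most $f(x)\log b+1/N$ in the second.

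The window of $x$ contains $K$ complete blocks. Let $r_x$ be the number of these that are observed. The indicators of being observed are pairwise negatively correlated and have means at least $1/2$. Hence $\Pr(r_x<K/4)\le4/K$.

Condition on the observed blocks, and let $y=x+d$ with $d>0$. Compatibility of $y$ requires that, for each of the $r_x$ blocks, $z_i+d$ is the active cell of a later block. Given the later blocks, at most two values of $z_i$ qualify. Revealing the blocks from right to left shows that $y$ is compatible with probability at most $(2/b)^{r_x}\le b^{-r_x/2}$. The case $d<0$ is symmetric.

Since $r_x$ is independent of $f$ and $\mathbb Ef(x)=1/N$, the average risk of the rule is at most
$$(1+\log b)\Big(\frac4K+\frac{N^2}nb^{-K/8}\Big)=(1+\log b)\Big(\frac4K+nb^{2-K/8}\Big)\le\tfrac18\log b$$
for $n\ge n_0$. Comparison with (9) completes the proof. ■

### A.5 Proof of Theorem 2

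Hold out $\nu=\lceil\sqrt n\rceil$ observations. For each window $A\subset(-N,N)$ with at least three points, compute the estimator of Theorem 1(i) from the first $n'$ observations. Combine these positive pmfs by the progressive mixture on the held-out observations, with weights proportional to $(4N)^{-|A|}$. These numbers sum to at most one, and $r_{n'}(m)\le Cr_n(m)$. Thus (2) gives
$$\mathbb ED(f,\hat f)\le R^*_{n',A}(f)+Cr_n(m)+\frac{m\log(4N)}{\sqrt n}.\tag{10}$$

To compare the two benchmarks, put $L=\log(nN)$. Enlarge $W'_x$ to $\tilde W_x$ by Lemma 2, from sample size $n'$ to $n$. Let $\Gamma$ be the point of $I_L(W'_{x,0})$ nearest to $n'g^*(\tilde W_x)$. A maximal coupling and Lemma 3 give
$$\mathbb E\,\ell(n'f(x),\Gamma)\le n'\,\mathbb E\,\ell(f(x),g^*(W_x))+Ce^{-L}+CL^3\nu p_x .$$
By Jensen's inequality, the same bound holds for $\mathbb E[\Gamma\mid W'_x]$, which is the same function of the window for every $x$. Summing over $x$ and dividing by $n'$ yields
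$$R^*_{n',A}(f)\le R^*_{n,A}(f)+\frac{C(Ne^{-L}+m\nu L^3)}n\le R^*_{n,A}(f)+\frac{Cm\log^3(nN)}{\sqrt n}.$$
Substitution in (10) proves the theorem. ■
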